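\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[The critical seeding cost]{Discounted harvesting and seeding of stable ecosystems: a critical cost and an undecidable borderline}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
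We study how far the finiteness and approximation results of Hening, Tran, Phan and Yin for discounted harvesting with unrestricted seeding can be extended. We work with stochastic Lotka--Volterra systems that have constant prices and a Volterra--Lyapunov stable interaction matrix.

When the seeding costs are scaled up, there is a critical level which does not depend on the growth rates, the noise or the discount rate. Below it the value function is infinite. Above it the value function is finite, and for rational data one can compute a bound for the error made in the value of the empty habitat by confining the populations to a box.

Our main results show that the borderline case cannot be settled. For a fixed, sufficiently large number of species with independent nondegenerate noises, it is undecidable whether the empty habitat has value $0$ or $\infty$. When all species share one source of noise, there is a family of such ecosystems with finite values for which no algorithm approximates the value to a certain fixed relative accuracy, and no algorithm finds a box large enough for that accuracy.
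\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A manager who can add individuals to an ecosystem is not limited by its carrying capacity. She can buy one species, let another feed on it, and sell the second. If this pays at high densities, the model has no finite optimum. Before computing a harvesting strategy one therefore has to know whether the value is finite, and how large the populations must be allowed to become.

Optimal harvesting in a random environment was treated as a singular control problem in \cite{AS98} for one species and in \cite{LO01} for several. Hening, Tran, Phan and Yin \cite{HTPY} added seeding. They proved that the value function $V$ is Lipschitz and solves a Hamilton--Jacobi--Bellman equation, provided that it is finite. Their sufficient condition for finiteness is $b_i(x)\le\delta x_i+C$, where $b$ is the drift and $\delta$ the discount rate. This condition fails for Lotka--Volterra predator--prey systems. Their numerical scheme converges to the value $V^U$ of the problem confined to a box $[0,U]^d$, and they conjectured that generically $V^U=V$ for large $U$. Hening and Tran \cite[Proposition 2.3]{HT} proved such an identity for bounded seeding rates, under a sign condition on the price-weighted drift.

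One would like an exact test for finiteness and a rule for choosing $U$. We show that both exist away from a critical seeding cost, and that neither exists in general. Throughout, we consider Lotka--Volterra systems with constant prices and a Volterra--Lyapunov stable interaction matrix.

Undecidability is known for reachability in replicator dynamics \cite{AFP} and, since recently, for the stability of polynomial vector fields \cite{K26,SLL}. Those results concern the long-time behavior of a deterministic flow. Here the free deterministic flow is globally stable and the distant future is discounted. Moreover, the upper bounds on $V$ have to hold in the presence of noise, and against a controller who can move the state anywhere at a linear cost. The closest analogue we know is the theorem of Blondel and Tsitsiklis \cite{BT} that boundedness of matrix products is undecidable, although the joint spectral radius can be approximated.

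Our contributions are as follows.
\begin{enumerate}
\item We give a finiteness criterion that covers all but at most one multiple of any given vector of seeding costs, with an effective truncation bound on the finite side (Theorem \ref{t:crit}).
\item We construct ecosystems with independent noises for which $V(0)=\infty$ if a given Diophantine equation is solvable, and $V(0)=0$ if it is not (Theorem \ref{t:inf}).
\item We construct ecosystems with a common noise and finite values for which neither $V(0)$ nor an adequate box size can be computed from the data (Theorem \ref{t:fin} and Corollary \ref{c:main}).
\end{enumerate}

Section \ref{s:model} contains the model, the statements and an outline of the construction. Section \ref{s:ex} gives two examples. The proofs are in the appendices.

\section{Model and Results}\label{s:model}

Let $\R^d_+=[0,\infty)^d$. We write $x\circ y$ for the componentwise product, $\one=(1,\dots,1)$, and $N(x)=\one\cdot x$ for the total biomass. Inequalities between vectors and the symbols $x^\pm$ are understood componentwise. The densities of $d$ species follow
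\begin{equation}\label{e:sde}
dX=\big(r\circ X+Q(X)\big)\,dt+X\circ(\sigma\,dW)-dY+dZ,\qquad Q(x)=x\circ Ax,
\end{equation}
with $X(0-)=x\in\R^d_+$. Here $r\in\R^d$, $A$ and $\sigma$ are $d\times d$ matrices, and $W$ is a standard $d$-dimensional Brownian motion. The noise is \emph{independent} if $\sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. It is \emph{common} if $(\sigma\,dW)_i=\sigma_0\,dW_1$ for all $i$, as in the competition example of \cite[Section 3.2]{HTPY}. The generator of the uncontrolled process is denoted by $\cL$.

\begin{asm}\label{a:1}
The discount rate $\delta$ is positive. The selling prices $f$ and the seeding costs $g$ are constant vectors with $0<f<g$. The matrix $A$ is \emph{Volterra--Lyapunov stable}: there is a vector $\alpha>0$ such that $\alpha\cdot Q(x)<0$ for all $x\in\R^d\setminus\{0\}$.
\end{asm}

Under this assumption the uncontrolled system does not explode. In the absence of noise, a positive equilibrium attracts all positive solutions \cite{Goh}.

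A \emph{strategy} is a pair of adapted, right-continuous, nondecreasing processes $Y$ (harvest) and $Z$ (seeding), vanishing at time $0-$, for which \eqref{e:sde} has a global solution in $\R^d_+$. We require $\E\int_{[0,\infty)} e^{-\delta t}g\cdot dZ<\infty$, so that
\[
J(x,Y,Z)=\E\int_{[0,\infty)}e^{-\delta t}\,(f\cdot dY-g\cdot dZ)
\]
is well defined. The value $V(x)$ is the supremum of $J$ over all strategies, and $V^U(x)$ is the supremum over those that keep $X$ in $[0,U]^d$. One always has $V^U\uparrow V$ as $U\to\infty$ (Lemma \ref{l:ver}).

\subsection{The critical seeding cost}
A Lipschitz path $x:[0,T]\to\R^d_+$ has \emph{removal rate} $h=Q(x)-\dot x$ and \emph{profit}
\[
\int_0^T(f\cdot h^+-g\cdot h^-)\,dt .
\]
A \emph{profitable cycle} is a path with $x(0)=x(T)$ and positive profit. This notion involves only $A$, $f$ and $g$.

\begin{thm}\label{t:crit}
Suppose Assumption \ref{a:1} holds.
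\begin{itemize}
\item[(a)] If there is a profitable cycle, then $V\equiv\infty$.
\item[(b)] Suppose there is no profitable cycle for some costs $g'$ with $f\le g'<g$. Then $V$ is finite, and there is a constant $C$ such that
\[
V(0)-V^U(0)\le C/\log U,\qquad U\ge2 .
\]
\item[(c)] There is an algorithm that, given rational data falling under (a) or (b), reports which case holds and, in case (b), returns such a $C$.
\end{itemize}
\end{thm}

\begin{rem}\label{r:crit}
Consider the costs $\mu g$ with $\mu>1$. Profits are nonincreasing in $\mu$. No cycle is profitable once a positive multiple $p$ of $\alpha$ lies between $f$ and $\mu g$, because its profit is at most $\int p\cdot h\,dt=\int p\cdot Q(x)\,dt\le0$. Hence there is $\mu^*\in[1,\infty)$, independent of $r$, $\sigma$ and $\delta$, such that (a) applies for $1<\mu<\mu^*$ and (b) applies for $\mu>\mu^*$. The hypothesis of (b) parallels the robust no-arbitrage condition for markets with transaction costs \cite{Sch}.
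\end{rem}

\subsection{The borderline case}
Fix integers $\nu\ge1$ and $D\ge2$ and a rational $\delta>0$. Let $\mathcal P$ be the set of integer polynomials in $\nu$ variables of degree at most $D$. For $P\in\mathcal P$ put
\[
H(P)=\inf\big\{\textstyle\max_j|a_j|:\ a\in\Z^\nu,\ P(a)=0\big\},\qquad \inf\emptyset=\infty .
\]

\begin{thm}\label{t:inf}
Fix $\bar\sigma>0$. There are a dimension $d$, prices $f<g$ with entries in $\{\frac12,1,2\}$, and an algorithm that assigns to each $P\in\mathcal P$ a rational Volterra--Lyapunov stable matrix $A$ with the following property. For all growth rates with $|r_i|\le\delta/2$ and all independent noises with $0\le\sigma_i\le\bar\sigma$,
\begin{itemize}
\item[(a)] $V^U(0)=0$ for $1\le U<H(P)$, so $V(0)=0$ if $H(P)=\infty$;
\item[(b)] $V\equiv\infty$ if $H(P)<\infty$.
\end{itemize}
\end{thm}

One may take $r=-\eta A\one$ with $\eta>0$ small. Without control and noise, all species then coexist at the globally stable equilibrium $\eta\one$.

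The next result shows that knowing the value to be finite does not remove the difficulty.

\begin{thm}\label{t:fin}
There are $d,f,g$ as above, a rational vector $r$, rational numbers $\sigma_0>0$ and $\beta_0\in(0,1)$, and an algorithm that assigns to each $P\in\mathcal P$ a rational Volterra--Lyapunov stable matrix $A$ and a rational $v>0$ with the following property. For common noise of intensity $\sigma_0$,
\begin{itemize}
\item[(a)] $V(x)\le N(x)+3v$ for all $x\in\R^d_+$;
\item[(b)] $V^U(0)\le v$ for $1\le U<H(P)$, so $V(0)\le v$ if $H(P)=\infty$;
\item[(c)] $V(0)\ge(1+\beta_0)v$ if $H(P)<\infty$.
\end{itemize}
\end{thm}

By the negative solution of Hilbert's tenth problem \cite{Mat}, there are $\nu$ and $D$ for which no algorithm decides whether a given $P\in\mathcal P$ has an integer zero. We use these in the following corollary.

\begin{cor}\label{c:main}
For some fixed number of species, no algorithm performs any of the following tasks for all rational data satisfying Assumption \ref{a:1}.
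\begin{itemize}
\item[(a)] Decide whether $V(0)<\infty$, given that $\sigma$ is the identity matrix.
\item[(b)] Approximate $V(0)$ with relative error at most $\beta_0/4$, given that the noise is common and given a finite upper bound for $V(0)$.
\item[(c)] Find $U\ge1$ with $V^U(0)\ge(1-\beta_0/4)V(0)$, in the setting of (b).
\end{itemize}
\end{cor}

\begin{proof}
Part (a) follows from Theorem \ref{t:inf}. For the data of Theorem \ref{t:fin}, an approximation as in (b) is at most $(1+\beta_0/4)v$ if $H(P)=\infty$, and at least $(1+\beta_0/2)v$ otherwise. If $H(P)<\infty$, a number $U$ as in (c) satisfies $V^U(0)>v$, and so $H(P)\le U$. A finite search would then decide whether $P$ has a zero.
\end{proof}

\begin{rem}
Thus Theorem \ref{t:crit}(c) cannot be extended to all prices, and the convergence $V^U\uparrow V$ has no rate computable from the data. Our examples use exactly tuned prices, so they do not contradict the conjecture of \cite{HTPY} about generic data. The number of species is large, and we have not tried to reduce it. We do not know whether Theorem \ref{t:fin} holds with nondegenerate noise.
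\end{rem}

\subsection{Outline of the construction}
We first write $P(a)=0$ as a system of \emph{affine} equations in positive functions $\xi_i(t)$ and their per-capita growth rates $\dot\xi_i/\xi_i$. If $P$ has a zero, the system has a periodic solution along which $\gamma=\xi_1-\xi_2$ does not vanish identically. If $P$ has no zero, then along every path with bounded states and speeds, $\int\gamma^2$ is controlled by the integrated squared violation of the equations. We then build an ecosystem whose biomass production $x\cdot Ax$ is a small multiple of $\gamma^2$ minus this squared violation. The manager steers it by buying some species and selling others, all at price $1$. At high densities the interactions are fast, so a cycle of any length can be run before discounting or noise has an effect.

Encoding integers by oscillations and by differential equations goes back to \cite{Ric,Adl}, and treating monomials as species goes back to \cite{Bre}. In the latter device a product is determined only up to a constant factor, which a controller could choose freely. The equations \eqref{e:link} below remove this freedom. To pass from an integral inequality to a supersolution we use Willems' storage functions \cite{Wil} and inf-convolution \cite{LL}.

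\section{Examples}\label{s:ex}

\begin{exm}
Consider a prey and a predator, with
\[
A=\begin{pmatrix}-a_{11}&-a_{12}\\ a_{21}&-a_{22}\end{pmatrix},\qquad a_{ij}>0 .
\]
This matrix is Volterra--Lyapunov stable with $\alpha=(a_{21},a_{12})$. Put $p=(g_1,f_2)$. The profit of any cycle is at most $\int p\cdot Q(x)\,dt$, with equality for a constant path at which $p\cdot Q(x)>0$. So a profitable cycle exists exactly when
\[
f_2a_{21}>g_1a_{12}+2\sqrt{g_1f_2a_{11}a_{22}} .
\]
By Theorem \ref{t:crit}, $V\equiv\infty$ in this case, and $V$ is finite under the opposite strict inequality. The predator--prey example of \cite[Section 3.2]{HTPY} has $f_2a_{21}=1.2$ and $g_1a_{12}=6$, so its value function is finite.
\end{exm}

\begin{exm}
The Riemann hypothesis is equivalent to the unsolvability of a particular Diophantine equation \cite{DMR}. Theorem \ref{t:inf} turns this equation into a Lotka--Volterra system with rational coefficients and nondegenerate noise. Its empty habitat is worth nothing if the hypothesis is true, and has infinite value if it is false.
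\end{exm}

\appendix

\section{Finiteness of the Value Function}

Let $\Phi\in C^2(\R^d_+)$ be nonnegative with $f\le\nabla\Phi\le g$. By the mean value theorem, a jump of $\Phi(X)$ is at most $g\cdot\Delta Z-f\cdot\Delta Y$. Let $\rho$ and $\tau$ be stopping times such that $\tau$ is bounded and $X$ is bounded on $[0,\tau)$. It\^o's formula gives
\begin{multline}\label{e:ito}
\E\int_{[\rho,\tau]}e^{-\delta t}(f\cdot dY-g\cdot dZ)\\
\le\E\big[e^{-\delta\rho}\Phi(X(\rho-));\rho<\infty\big]+\E\int_{[\rho,\tau]}e^{-\delta t}(\cL-\delta)\Phi(X)\,dt .
\end{multline}
To \emph{stop} a strategy at $\tau$ means to follow it on $[0,\tau)$, harvest all of $X(\tau-)$ at time $\tau$, and do nothing afterwards.

\begin{lem}\label{l:ver}
We have $V^U(x)\uparrow V(x)$ as $U\to\infty$. If $\Phi$ is as above and $(\cL-\delta)\Phi\le c$ on $[0,U]^d$ for some $c\ge0$, then $V^U\le\Phi+c/\delta$ on $[0,U]^d$.
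\end{lem}

\begin{proof}
Stop a given strategy when $X$ leaves $[0,U]^d$. These exit times increase to $\infty$, so monotone convergence, applied separately to $Y$ and $Z$, proves the first claim. The second follows from \eqref{e:ito} with $\rho=0$ and $\tau\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:crit}]
(a) Shifting a profitable cycle by a small multiple of $\one$, we may assume that it is strictly positive. Repeating it gives a path $x:[0,T]\to(0,\infty)^d$ with profit at least $g\cdot x(0)+1$. Its per-capita removal rates $k_i=h_i/x_i$ are bounded.

Given an initial state and a large number $M$, seed up to $Mx(0)$. Then harvest at rate $MX\circ k^+(Mt)$ and seed at rate $MX\circ k^-(Mt)$. The process $\widetilde X(t)=X(t/M)/M$ solves
\[
d\widetilde X=\widetilde X\circ(A\widetilde X-k+r/M)\,dt+M^{-1/2}\widetilde X\circ(\sigma\,d\widetilde W)
\]
for a Brownian motion $\widetilde W$, while $\dot x=x\circ(Ax-k)$. Stop at rescaled time $T$, or earlier if $|\widetilde X-x|$ reaches $1$. By the inequalities of Doob and Gronwall, $\sup|\widetilde X-x|\to0$ in probability up to this time as $M\to\infty$. Bounded convergence gives $\liminf J/M\ge1$.

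(b) \emph{Step 1: a supersolution.} In this step profits are computed with the costs $g'$. Let $\phi(x)$ be the supremum, over paths starting at $x$, of the profit plus $f\cdot x(T)$. If the segment from $x$ to $\tilde x$ is traversed in a time tending to zero, its profit tends to
\[
f\cdot(x-\tilde x)^+-g'\cdot(x-\tilde x)^-\ \ge\ f\cdot x-g'\cdot\tilde x .
\]
Closing a path by such a segment shows that $f\cdot x\le\phi(x)\le g'\cdot x$. Starting a path with such a segment shows that $\phi$ is Lipschitz, with $f\le\nabla\phi\le g'$ a.e. Starting it with a solution of $\dot x=Q(x)$ shows that $\nabla\phi\cdot Q\le0$ a.e. The scaling $x(t)\mapsto Mx(Mt)$ shows that $\phi$ is homogeneous of degree one.

Put $\phi_1(x)=\phi(x)+\eta\,\alpha\cdot x$, where $\eta>0$ and $g'+\eta\alpha<g$. Then $\nabla\phi_1$ stays in a compact subset of $\{p:f<p<g\}$, and $\nabla\phi_1\cdot Q\le-c|x|^2$ a.e. for some $c>0$. Average $\phi_1(x+N(x)z)$ over $z$ with a smooth density compactly supported in $\{z>0,\ |z|<\eta'\}$. The result is homogeneous, is smooth near the simplex $\Sigma=\{x\in\R^d_+:N(x)=1\}$, and satisfies the same inequalities on $\Sigma$ up to errors $O(\eta')$. Take $\eta'$ small and approximate this function in $C^1$ near $\Sigma$ by a rational polynomial $\pi$. Then $\phi_2(x)=N(x)\,\pi(x/N(x))$ satisfies
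\begin{equation}\label{e:cert}
f<\nabla\phi_2<g\quad\text{and}\quad\nabla\phi_2\cdot Q<0\qquad\text{on }\Sigma .
\end{equation}
Let $\Phi(x)=\phi_2(x+\one)$, which is positive by Euler's identity. Its Hessian is $O(1/(1+|x|))$, and $Q(x)=Q(x+\one)+O(1+|x|)$. Hence, for some $c,C>0$,
\begin{equation}\label{e:strict}
f\le\nabla\Phi\le g-c\one,\qquad(\cL-\delta)\Phi\le C-c|x|^2\qquad\text{on }\R^d_+ .
\end{equation}
By Lemma \ref{l:ver}, $V$ is finite.

\emph{Step 2: truncation.} Take a strategy from $x=0$ with $J\ge0$. Apply \eqref{e:ito} with $g-c\one$ in place of $g$, and let $\tau\to\infty$. By \eqref{e:strict},
\[
\E\int_{[0,\infty)}e^{-\delta t}\big(|X|^2dt+\one\cdot dZ\big)\le C .
\]
Let $N^*(t)$ be the supremum of $N(X)$ on $[0,t]$. By \eqref{e:sde} and Doob's inequality,
\[
\E N^*(t)\le C\Big(1+t+\E\int_0^t|X|^2\,dt'\Big)+\E\,\one\cdot Z(t).
\]
Put $\tau_j=\inf\{t:N(X(t))>2^j\}$. Since $\sum_{j\ge1}2^j1_{\{\tau_j\le t\}}\le2N^*(t)$, we obtain
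\[
\sum_{j\ge1}2^j\,\E e^{-\delta\tau_j}\le2\int_0^\infty\delta e^{-\delta t}\,\E N^*(t)\,dt\le C .
\]
So some $j\le\log_2U$ has $2^j\E e^{-\delta\tau_j}\le C/\log U$. By \eqref{e:ito} with $\rho=\tau_j$, the expected discounted income on $[\tau_j,\infty)$ is at most $C2^j\E e^{-\delta\tau_j}$. Stopping at $\tau_j$ therefore loses at most $C/\log U$, and it keeps $X$ in $[0,U]^d$.

(c) Run two searches in parallel. The first looks for a profitable polygonal cycle with rational vertices and times. It succeeds in case (a), because such cycles are dense in $W^{1,1}$, the profit is continuous in that norm, and their profits can be computed to any accuracy. The second looks for a rational polynomial $\pi$ satisfying \eqref{e:cert}, a condition that is decidable by Tarski's theorem \cite{Tar}. It succeeds in case (b). The two searches cannot both succeed. The constants in \eqref{e:strict} and in Step 2 can be computed from $\pi$ and the data.
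\end{proof}

\section{Encoding a Diophantine Equation}\label{s:enc}

From now on, $C$ and $c$ denote large and small positive constants that can be computed from $P$, and the same holds for the constants in $O(\cdot)$. Each comes from finitely many explicit estimates, in which $P$ enters only through the size of its coefficients and through rational matrices built from them. The constants never depend on a zero of $P$, on a path, or on the parameters $R$ and $\kappa$ below. Quantities that do not depend on $P$ are regarded as part of the algorithm.

A \emph{signal} is a positive function of time. For a signal $u$ we write $\ell_u=\dot u/u$, and for a vector $\xi$ of $n$ signals we write $\ell=(\ell_{\xi_1},\dots,\ell_{\xi_n})$. Given an affine map $F(\xi,\ell)$ and a number $\Lambda\ge2$, put
\begin{gather*}
\gamma(\xi)=\xi_1-\xi_2,\qquad\lambda=\frac1{30\Lambda},\qquad\Omega_j=[-\log\Lambda-j,\ \log\Lambda+j]^n,\\
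\pen(q,\ell_0,\ell)=|F(e^q,\ell)|^2+\dist(\ell_0,[0,\lambda])^2 .
\end{gather*}
A \emph{test path} is a map $(q_0,q):[0,T]\to\R\times\Omega_3$ whose components are $(\Lambda+2)$-Lipschitz. Along a test path we set $\xi=e^q$, $\ell=\dot q$ and $\ell_0=\dot q_0$. The factor $e^{q_0}$ will represent the overall size of the ecosystem.

\begin{prop}\label{p:enc}
There are integers $n,\Lambda\ge2$ and a rational $\beta\in(0,1)$, depending only on $\nu$ and $D$, such that from each $P\in\mathcal P$ one can compute a rational affine map $F$ with the following properties.
\begin{itemize}
\item[(a)] If $H(P)<\infty$, there are smooth periodic signals $\xi$ and a number $s\in(0,\frac12]$ with
\[
F(\xi,\ell)=0,\qquad 2/\Lambda\le\xi_i\le\Lambda/2,\qquad|\ell_i|,|\dot\ell_i|\le\Lambda/2 .
\]
Moreover, $\gamma=\gamma(\xi(t))$ has period $2\pi$, satisfies $|\gamma|,|\dot\gamma|\le s/2$, and the mean of $\gamma^2$ is at least $\beta s^2$.
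\item[(b)] If $1\le R<H(P)$, every test path satisfies
\begin{equation}\label{e:diss}
\int_0^Te^{q_0}\gamma^2\,dt\le C\Big(e^{q_0(0)}+e^{q_0(T)}+\int_0^Te^{q_0}(\pen+R^{-2})\,dt\Big).
\end{equation}
\end{itemize}
\end{prop}

\subsection{The equations}
Let $\widetilde P(\omega)=\omega_0^DP(\omega_1/\omega_0,\dots,\omega_\nu/\omega_0)$. Consider real functions $\omega_j,\psi,y$ and complex functions $z_j,p_j$, where $0\le j\le\nu$, subject to
\begin{equation}\label{e:base}
\begin{gathered}
\dot\omega_j=0,\qquad\dot z_j=\mathrm i\,\omega_jz_j,\qquad|z_0|^2=1,\\
\omega_0(z_j-1)=(z_0-1)p_j,\qquad\widetilde P(\omega)=0,\qquad y=\omega_0\psi .
\end{gathered}
\end{equation}
If $y\ne0$, these equations force $z_j=1$ whenever $z_0=1$, so the ratios $\omega_j/\omega_0$ form an integer zero of $P$. We convert them into affine equations in three steps.

\emph{Step 1: signals.} Split the complex unknowns into real and imaginary parts. Represent each real unknown $z$, including those introduced in this step, by the signal $z+2$. For each original unknown $z$, add an unknown $z^\sharp$ with the equation $z^\sharp=\ell_{z+2}$, and replace $\dot z$ in \eqref{e:base} by $(z+2)z^\sharp$. Next add an unknown for every monomial of degree $2,\dots,D$ in the unknowns so far. Then \eqref{e:base} becomes affine. Each monomial unknown $z''$ is meant to be a product $zz'$ of two unknowns of lower degree. For it we add a signal $w$ with the equation $w=z''+2z+2z'+4$. It remains to express the relations $w=uv$, where $u=z+2$ and $v=z'+2$.

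\emph{Step 2: products.} An affine expression in square brackets denotes a new signal, together with the equation stating that it equals that expression. The \emph{link} $(u,v,w)$ consists of the equations
\begin{equation}\label{e:link}
\ell_w=\ell_u+\ell_v,\qquad\ell_{[w+u]}=\ell_u+\ell_{[v+1]} .
\end{equation}
They hold if $w=uv$, and we shall see that they imply $w=uv$ if $v$ is not constant. Add one signal $\theta$ with the equation $\ell_\theta=y$. For each intended relation $w=uv$, add a signal $\tilde w$ and the three links
\begin{equation}\label{e:three}
(u,v,w),\qquad(u,\theta,\tilde w),\qquad(u,[v+\theta],[w+\tilde w]).
\end{equation}

\emph{Step 3: the output.} Let $k=2D+10$ and $b_j=(-1)^j\binom kj$. The sum $\sum_{j=1}^kb_jj^i$ vanishes for $1\le i<k$ and does not vanish for $i=k$. Therefore
\[
\Theta(y)=\sum_{j=1}^kb_j\log\Big(1+\frac{jy}{4k}\Big),\qquad y\ge-2,
\]
has a zero of order exactly $k$ at the origin. Add two signals, labeled $\xi_1$ and $\xi_2$, with
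\begin{equation}\label{e:out}
\ell_{\xi_1}=\sum_{j=1}^kb_j\,\ell_{[1+jy/(4k)]},\qquad\ell_{\xi_2}=\xi_1-\xi_2 .
\end{equation}
Let $F$ list the residuals of all the affine equations above. The number $n$ of signals depends only on $\nu$ and $D$.

\begin{proof}[Proof of Proposition \ref{p:enc}(a)]
Let $P(a)=0$, put $a_0=1$, and let $1/\e$ be a large integer, at least $\max_j|a_j|$. Take
\[
\omega_j=\e a_j,\quad z_j=e^{\mathrm i\omega_jt},\quad p_j=\e\,\frac{z_0^{a_j}-1}{z_0-1},\quad\psi=\sin t,\quad y=\e\sin t,\quad\theta=e^{-\e\cos t}.
\]
Here $\pm p_j/\e$ is a sum of $|a_j|$ powers $z_0^i$ with $|i|\le|a_j|$. So the original unknowns and all their derivatives have modulus at most $1$. Give the other unknowns their intended values, with $\tilde w=u\theta$ and $\xi_1=e^{\Theta(y)}$. Let $\xi_2$ be the positive $2\pi$-periodic solution of $\dot\xi_2=\xi_2(\xi_1-\xi_2)$. It exists because $1/\xi_2$ solves a stable linear equation with positive forcing. Looking at its extrema shows that it takes values in the range of $\xi_1$. All the equations hold, and the stated bounds on $\xi$ and $\ell$ hold for some $\Lambda=\Lambda(\nu,D)$.

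In the rest of this proof the constants depend only on $k$. For small $\e$ we have $c\e^k\le\osc\xi_1\le C\e^k$ and $|\dot\xi_1|\le C\e^k$. Since $|\gamma|\le\osc\xi_1$ and $\dot\gamma=\dot\xi_1-\xi_2\gamma$, we get $|\gamma|,|\dot\gamma|\le s/2$ with $s=C\e^k\le\frac12$. Also
\[
\osc\xi_1\le\osc\xi_2+2\max|\gamma|\le C\max|\gamma| .
\]
Hence $|\gamma|\ge cs$ on an interval of length $c$, which gives $\beta$.
\end{proof}

\subsection{Approximate solutions}
On a test path every real unknown has absolute value at most $30\Lambda$. Put $C_0=2000\Lambda^2$.

\begin{lem}\label{l:win}
Let $1\le R<H(P)$. Suppose a test path has $\eta:=|y(t_0)|\ge C_0/R$ and is defined on $I=[t_0,t_0+C_0/\eta]$. Then $\int_I|F|^2\,dt\ge c\,\eta^{3D+18}$.
\end{lem}

\begin{proof}
Write $\int_I|F|^2\,dt=E^3$ and suppose that $E\le c_1\eta^{D+6}$. We derive a contradiction for a small constant $c_1$. Note that $\eta$ is bounded and $|I|\ge1$. Residuals that do not involve $\ell$ are bounded and Lipschitz, so they are $O(E)$ uniformly on $I$. By the Cauchy--Schwarz inequality, the other residuals are $O(E/\eta)$ in $L^1(I)$.

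\emph{Products.} Since $y$ is Lipschitz, it keeps its sign and satisfies $|y|\ge\eta/2$ up to a time $t_1=t_0+c\eta\in I$. Integrating the equation for $\ell_\theta$ gives
\[
|\theta(t_1)-\theta(t_0)|\ge c\eta^2 .
\]
For a link $(u,v,w)$ consider the ratios $\rho=w/(uv)$ and $\rho'=[w+u]/(u[v+1])$. By \eqref{e:link} they vary by $O(E/\eta)$ on $I$. The equations for the brackets give $\rho v+1=\rho'(v+1)+O(E)$. Thus
\[
\frac{\rho(t_0)-1}{v(t)+1}=\rho(t_0)-\rho'(t_0)+O(E/\eta),\qquad t\in I .
\]
Subtracting the cases $t=t_0$ and $t=t_1$ gives
\[
|\rho(t_0)-1|\,|v(t_1)-v(t_0)|\le CE/\eta .
\]
For the second link in \eqref{e:three} this yields $\tilde w=u\theta+O(E/\eta^3)$ on $I$. At least one of $v$ and $[v+\theta]$ changes by $c\eta^2$ or more between $t_0$ and $t_1$. In the first case the first link gives $w=uv+O(E/\eta^3)$ on $I$. In the second case the third link gives $w+\tilde w=u(v+\theta)+O(E/\eta^3)$, and the same conclusion follows.

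By induction on the degree, all monomial unknowns are correct up to $O(E/\eta^3)$. So the algebraic equations in \eqref{e:base} hold on $I$ up to $O(E/\eta^3)$, and the differential equations hold up to errors that are $O(E/\eta^4)$ in $L^1(I)$.

\emph{Integrality.} Put $\bar\omega=\omega(t_0)$. For $t,t'\in I$ we now have
\[
\omega(t)=\bar\omega+O(E/\eta^4),\qquad z_j(t')=e^{\mathrm i\bar\omega_j(t'-t)}z_j(t)+O(E/\eta^5).
\]
The equation $y=\omega_0\psi$ gives $|\bar\omega_0|\ge\eta/(60\Lambda)$, so $|I|\ge4\pi/|\bar\omega_0|$. Since $|z_0(t_0)|=1+O(E/\eta^3)$, there are two times in $I$, exactly $2\pi/|\bar\omega_0|$ apart, at which $z_0=1+O(E/\eta^5)$. At both times the equation containing $p_j$ gives $z_j=1+O(E/\eta^6)$. Hence
\[
\bar\omega_j/\bar\omega_0=a_j+O(E/\eta^6),\qquad 1\le j\le\nu,
\]
where $a_j$ is the nearest integer. We have $|a_j|\le1+1800\Lambda^2/\eta\le C_0/\eta\le R$, so $|P(a)|\ge1$. Since $\widetilde P$ is Lipschitz on bounded sets,
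\[
c\eta^D\le|\widetilde P(\bar\omega_0,\bar\omega_0a)|\le|\widetilde P(\bar\omega)|+CE/\eta^6\le CE/\eta^6\le Cc_1\eta^D .
\]
This is false for small $c_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:enc}(b)]
Fix $t$ with $\eta=|y(t)|\ge C_0/R$. Let $t^*$ be the first time at which $\int_t^{t^*}\pen$ reaches the lower bound of Lemma \ref{l:win}, and let $t^*=T$ if there is no such time. In both cases $t^*-t\le C_0/\eta$. For $t'\in[t,t^*]$ we therefore have $\eta^2\le C(1+t'-t)^{-2}$ and
\[
q_0(t)-q_0(t')\le\int_t^{t^*}\pen^{1/2}\le C\big(\eta^{-1}\eta^{3D+18}\big)^{1/2}\le C .
\]
Since $2k\ge3D+20$, it follows that
\[
e^{q_0(t)}y(t)^{2k}\le C\int_t^T\frac{e^{q_0(t')}\pen(t')}{(1+t'-t)^2}\,dt'+\frac{Ce^{q_0(T)}}{(1+T-t)^2}+\frac{Ce^{q_0(t)}}{R^2}.
\]
The first two terms correspond to the two cases in the definition of $t^*$. The last term makes the inequality valid also when $|y(t)|<C_0/R$. Integrating in $t$ gives
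\begin{equation}\label{e:y}
\int_0^Te^{q_0}y^{2k}\,dt\le Ce^{q_0(T)}+C\int_0^Te^{q_0}(\pen+R^{-2})\,dt .
\end{equation}

Now put $\widetilde\Theta=\sum_jb_j\log[1+jy/(4k)]$, using the signals in \eqref{e:out}, and $\Delta=q_2-q_1+\widetilde\Theta$. Then $\Delta$ is bounded, and
\[
|\widetilde\Theta|\le C(|y|^k+|F|),\qquad\dot\Delta=\gamma+O(|F|),\qquad\gamma=\bar\xi\,(\widetilde\Theta-\Delta).
\]
Here $\bar\xi$ lies between $\xi_1$ and $\xi_2$, so $\lambda\le\bar\xi\le C$. Since $\dot q_0\le\lambda+\pen^{1/2}$,
\[
\dot q_0\Delta^2+2\Delta\dot\Delta\le-\lambda\Delta^2+C|\Delta|\big(|y|^k+\pen^{1/2}\big)\le-\frac\lambda2\Delta^2+C(y^{2k}+\pen).
\]
The left side equals $e^{-q_0}\frac d{dt}(e^{q_0}\Delta^2)$. Multiply by $e^{q_0}$ and integrate. Together with \eqref{e:y} and $\gamma^2\le C(\Delta^2+y^{2k}+\pen)$, this proves \eqref{e:diss}.
\end{proof}

\subsection{A semiconcave storage function}
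To control the noise we need a pointwise form of \eqref{e:diss}, with an upper bound on second derivatives.

\begin{lem}\label{l:sto}
Let $1\le R<H(P)$. There is a smooth function $\Psi$, supported in $\Omega_2$, such that $|\Psi|+|\nabla\Psi|\le C$, $\nabla^2\Psi\le C\,\mathrm{Id}$, and
\begin{equation}\label{e:sto}
\ell_0\Psi(q)+\ell\cdot\nabla\Psi(q)+c\Psi(q)^2+2\gamma(e^q)^2\le C\big(\pen(q,\ell_0,\ell)+R^{-2}\big)
\end{equation}
whenever $q\in\Omega_1$, $|\ell_0|\le1$ and $|\ell_i|\le\Lambda+1$ for $1\le i\le n$.
\end{lem}

\begin{proof}
Let $C_1$ be the constant in \eqref{e:diss} and let $L=C_1(\pen+R^{-2})-\gamma^2$. For $\bar q\in\Omega_3$ put
\[
S(\bar q)=\inf\Big\{C_1e^{q_0(0)}+\int_0^Te^{q_0}L\,dt\Big\},
\]
where the infimum is over $T\ge0$ and test paths ending at $(0,\bar q)$. By \eqref{e:diss} and the choice $T=0$, we have $|S|\le C_1$. Extend a path for a time $t$ with a constant permitted velocity $(\ell_0',\ell')$, staying in $\Omega_3$, and subtract $t\ell_0'$ from $q_0$. This gives
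\begin{equation}\label{e:dpp}
e^{t\ell_0'}S(\bar q+t\ell')\le S(\bar q)+tL(\bar q,\ell_0',\ell')+O(t^2).
\end{equation}
In particular $S$ is Lipschitz.

For a constant $\mu\ge8C_1$ define
\[
\Psi_0(q)=\min_{\bar q\in\Omega_3}\big(S(\bar q)+\mu|q-\bar q|^2\big).
\]
Then $\Psi_0-\mu|q|^2$ is concave. Let $q\in\Omega_2$ be a point of differentiability, let $\bar q$ be a minimizer, and write $\rho=|q-\bar q|$ and $S=S(\bar q)$. We have
\[
|\Psi_0(q)|\le C_1,\qquad\mu\rho^2\le2C_1,\qquad\nabla\Psi_0(q)=2\mu(q-\bar q).
\]
In particular $\rho\le\frac12$, and $\bar q$ is interior to $\Omega_3$. Since $\Psi_0(q+t\ell')\le S(\bar q+t\ell')+\mu\rho^2$, inequality \eqref{e:dpp} implies
\[
\ell_0'S+\ell'\cdot\nabla\Psi_0(q)\le L(\bar q,\ell_0',\ell').
\]
Choose the permitted velocity $\ell_0'=\ell_0+S/(4C_1)$, $\ell'=\ell+q-\bar q$. Because $S=\Psi_0-\mu\rho^2$ and $|\ell_0|\le1$, the left side is at least
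\[
\ell_0\Psi_0+\ell\cdot\nabla\Psi_0+\mu\rho^2+S^2/(4C_1).
\]
The right side is at most
\[
2C_1\pen(q,\ell_0,\ell)+C_1R^{-2}+S^2/(8C_1)-\tfrac12\gamma(e^q)^2+C_2\rho^2,
\]
with $C_2$ independent of $\mu$. Take also $\mu\ge2C_2$, and note that $\Psi_0^2\le2S^2+4C_1\mu\rho^2$. We obtain, a.e. in $\Omega_2$,
\[
\ell_0\Psi_0+\ell\cdot\nabla\Psi_0+\frac{\Psi_0^2}{16C_1}+\frac{\gamma^2}2\le2C_1\pen+C_1R^{-2}.
\]
Mollify $\Psi_0$ at a sufficiently small scale. By Jensen's inequality and uniform continuity, the last inequality persists on $\Omega_1$ with an additional error $R^{-2}$. The bounds on the function and its gradient and the upper bound on its Hessian do not depend on the scale. Finally, multiply by $4$ and by a fixed nonnegative cutoff that equals $1$ near $\Omega_1$ and is supported in the interior of $\Omega_2$.
\end{proof}

\section{The Ecosystem}

\subsection{Species and interactions}
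For $\zeta=(m,\xi,\ell_0,\ell,s)\in\R^{2n+3}$, let $\varphi(\zeta)\in\R^{4n+5}$ list the linear forms
\begin{equation}\label{e:slack}
\begin{gathered}
\xi_i-m/\Lambda,\qquad\Lambda m-\xi_i,\qquad\Lambda m\pm\ell_i\qquad(1\le i\le n),\\
\ell_0,\qquad\lambda m-\ell_0,\qquad s\pm\gamma(\xi),\qquad m-s .
\end{gathered}
\end{equation}
The map $\varphi$ is injective. The state of the ecosystem is $x=(m,\xi,u,\bar u)$ with $u,\bar u\in\R^{4n+5}$, so $d=9n+11$. The prices are
\[
(f_i,g_i)=\begin{cases}(\frac12,2)&\text{for the species }m\text{ and }\xi,\\ (1,2)&\text{for the species }u,\\ (\frac12,1)&\text{for the species }\bar u.\end{cases}
\]
Put $\iota(\zeta)=(m,\xi,\varphi(\zeta),\varphi(\zeta))$. Let $\widetilde F(m,\xi,\ell)$ be the linear map with $\widetilde F(1,\cdot,\cdot)=F$, and let
\[
\cM=\{\iota(\zeta):\widetilde F(m,\xi,\ell)=0\}.
\]
Let $\Pi$ be the orthogonal projection onto $\cM^\perp$, which is a rational matrix.

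Choose rational linear forms $\hat\ell_0(u),\dots,\hat\ell_n(u)$ with $\hat\ell_i(\varphi(\zeta))=\ell_i$. Let $u_\pm$ be the coordinates of $u$ that correspond to $s\pm\gamma$, and put $\hat s=(u_++u_-)/2$ and $\hat\gamma=(u_+-u_-)/2$. Then $|\hat\gamma|\le\hat s$ on $\R^d_+$.

We use three more matrices. The matrix $B_1$ is antisymmetric, couples only $(m,\xi)$ with $u$, and is determined by
\[
(B_1x)_m=\hat\ell_0(u),\qquad(B_1x)_{\xi_i}=\hat\ell_0(u)+\hat\ell_i(u).
\]
The matrix $B_2$ is antisymmetric, and its only nonzero rows are
\[
(B_2x)_{u_j}=\bar u_j+\sum_i\bar u_i,\qquad(B_2x)_{\bar u_j}=-u_j-\sum_iu_i .
\]
The matrix $B_3$ is symmetric, with $x\cdot B_3x=\hat\gamma^2-\vartheta\hat s^2$. We take $\vartheta=0$ for Theorem \ref{t:inf} and $\vartheta=2$ for Theorem \ref{t:fin}. Define
\[
A=-\Pi+B_1+KB_2+\kappa B_3 .
\]
The integer $K$ is fixed in Lemma \ref{l:real}, and the small rational $\kappa\in(0,1]$ is chosen last. By antisymmetry,
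\begin{equation}\label{e:prod}
\one\cdot Q(x)=x\cdot Ax=-|\Pi x|^2+\kappa(\hat\gamma^2-\vartheta\hat s^2).
\end{equation}

\begin{lem}\label{l:real}
One can compute $K\ge1$, independent of $\kappa$, with the following property. Let $\xi(t)$ and $s$ be as in Proposition \ref{p:enc}(a), and let $\ell_0(t)\in[0,\lambda/2]$ satisfy $|\dot\ell_0|\le\ell_0$. Then $x(t)=\iota(1,\xi,\ell_0,\ell,s)$ lies in $\cM\cap\R^d_+$, and the vector
\[
h=Q(x)-\dot x-\ell_0x
\]
vanishes on $(m,\xi)$, is nonnegative on $u$, and is nonpositive on $\bar u$.
\end{lem}

\begin{proof}
Going through \eqref{e:slack}, we find $0\le u_j=\bar u_j\le C$, $|\dot u_j|\le Cu_j$ and $\sum_ju_j\ge1$. Since $\Pi x=0$, we have $(Ax)_m=\ell_0$ and $(Ax)_{\xi_i}=\ell_0+\ell_i$, so $h$ vanishes on $(m,\xi)$. Also $(Ax)_{u_j}\ge K-C$ and $(Ax)_{\bar u_j}\le-K$. None of these constants depends on $K$, so a large $K$ gives the stated signs.
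\end{proof}

\begin{lem}
For $\kappa\le c$, the matrix $A$ is Volterra--Lyapunov stable.
\end{lem}

\begin{proof}
First let $\kappa=0$. Take $\alpha_i=1+\eta$ on $\bar u$ and $\alpha_i=1$ elsewhere. Then
\[
\alpha\cdot Q(x)=-|\Pi x|^2+\eta\sum_j\bar u_j(Ax)_{\bar u_j}.
\]
On $\cM$ the last sum equals $-K|u|^2-K(\sum_ju_j)^2$, which is negative definite there because $\varphi$ is injective. Hence the sum is at most $-c|x|^2+C|\Pi x|^2$ on $\R^d$. For small $\eta>0$ the form $\alpha\cdot Q$ is negative definite, and it remains so for small $\kappa$.
\end{proof}

\subsection{A supersolution}

\begin{lem}\label{l:G}
Let $1\le R<H(P)$. There is a smooth function $G$ on $\R^d_+$, depending only on $(m,\xi)$, such that
\[
|G|\le Cm,\qquad|\nabla G|\le C,\qquad x_i^2\,\partial_i^2G\le Cm,\qquad|x\cdot\nabla^2G\,x|\le C,
\]
and, on $[0,R]^d$,
\begin{equation}\label{e:G}
\nabla G\cdot Q+cG^2+\hat\gamma^2\le C|\Pi x|^2+C\min(1,N).
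\end{equation}
\end{lem}

\begin{proof}
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. With $\Psi$ from Lemma \ref{l:sto}, put
\[
G(x)=\chi(Rm)\,m\,\Psi\big(\log(\xi/m)\big),
\]
extended by zero. On the support of $G$, each $\xi_i$ is comparable to $m$. The first three bounds follow from those on $\Psi$, since $x_i^2\partial_i^2=(x_i\partial_i)^2-x_i\partial_i$. For the fourth, note that
\[
x\cdot\nabla^2G\,x=m\Psi\,\big(2Rm\chi'(Rm)+R^2m^2\chi''(Rm)\big),
\]
which vanishes unless $m\le2/R\le2$.

Let $x\in\R^d_+$ and write $x-\Pi x=\iota(\zeta)$. The $(m,\xi)$-coordinates of $\zeta$ are within $|\Pi x|$ of those of $x$, and all the forms \eqref{e:slack} are at least $-|\Pi x|$ at $\zeta$. These forms bound every coordinate of $\zeta$ from both sides, so
\[
N\le C(m+|\Pi x|).
\]
We estimate the left side of \eqref{e:G} in three cases, using a small constant $c_2$.

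If $m\le2/R$, then $|\nabla G\cdot Q|+G^2\le CmN$ and $\hat\gamma^2\le C(m^2+|\Pi x|^2)$. The left side is at most $C|\Pi x|^2+CN/R$.

If $|\Pi x|\ge c_2m$, the left side is at most $CN^2\le C|\Pi x|^2$.

In the remaining case $\chi=1$ near $Rm$. Put
\[
q=\log(\xi/m),\qquad\ell_0'=\frac{(Ax)_m}m,\qquad\ell_i'=\frac{(Ax)_{\xi_i}-(Ax)_m}m .
\]
The vector $(1,e^q,\ell_0',\ell')$ differs by $O(|\Pi x|/m)$ from the corresponding coordinates of $\zeta/m$. So for small $c_2$ the point $(q,\ell_0',\ell')$ lies in the range of Lemma \ref{l:sto}, and
\[
m^2\pen(q,\ell_0',\ell')+\big(\hat\gamma-m\gamma(e^q)\big)^2\le C|\Pi x|^2 .
\]
We have $\nabla G\cdot Q=m^2(\ell_0'\Psi+\ell'\cdot\nabla\Psi)$. Multiplying \eqref{e:sto} by $m^2$ therefore bounds the left side by $C|\Pi x|^2+Cm^2/R^2$.

Finally, $N/R+m^2/R^2\le C\min(1,N)$ on $[0,R]^d$.
\end{proof}

For $1\le U<H(P)$, take $R=U$ and define
\[
\Phi=N+\kappa G .
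\]
The derivatives of $\Phi$ in $u$ and $\bar u$ equal $1$, and the others are $1+O(\kappa)$. So for $\kappa\le c$ we have $\Phi\ge0$, $\Phi(0)=0$ and $f\le\nabla\Phi\le g$. By \eqref{e:prod} and \eqref{e:G}, on $[0,U]^d$,
\begin{equation}\label{e:key}
\nabla\Phi\cdot Q\le-\tfrac12|\Pi x|^2-\vartheta\kappa\hat s^2-c\kappa G^2+C\kappa\min(1,N).
\end{equation}
All the restrictions on $\kappa$, here and below, are independent of $U$. The algorithm can therefore choose $\kappa$ without knowing $H(P)$.

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{t:inf}]
Let $\vartheta=0$.

(a) By \eqref{e:key} and Lemma \ref{l:G}, on $[0,U]^d$,
\begin{align*}
(\cL-\delta)\Phi&=\nabla\Phi\cdot Q+(r-\delta\one)\cdot x\\
&\quad+\kappa\Big(\nabla G\cdot(r\circ x)+\frac12\sum_i\sigma_i^2x_i^2\partial_i^2G-\delta G\Big)\le\Big(C\kappa-\frac\delta2\Big)N .
\end{align*}
This is nonpositive for $\kappa\le c$, so $V^U(0)\le0$ by Lemma \ref{l:ver}. Doing nothing gives equality.

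(b) Apply Lemma \ref{l:real} with $\ell_0=0$. Over one period, $x(t)$ is a cycle along which only the species $u$ are harvested and only the species $\bar u$ are seeded, all at price $1$. By \eqref{e:prod}, its profit is
\[
\int\one\cdot h\,dt=\int x\cdot Ax\,dt=\kappa\int\gamma^2\,dt>0 .
\]
Theorem \ref{t:crit}(a) gives $V\equiv\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:fin}]
Let $\vartheta=2$, fix a rational $\sigma_0>0$ with $\sigma_0^2\le\beta\delta/4$, and put $v_0=1/(8\kappa\delta)$. Each of $m$, $\xi_i$ and $s$ is a nonnegative rational combination of the forms \eqref{e:slack}. So there is a rational $r\ge0$, supported on $u$ and independent of $P$, with $r\cdot\iota(\zeta)=\delta N(\iota(\zeta))+s$ for all $\zeta$. Consequently
\begin{equation}\label{e:r}
|(r-\delta\one)\cdot x-\hat s|\le C|\Pi x| .
\end{equation}

\emph{Upper bounds.} By \eqref{e:prod}, \eqref{e:r} and $|\hat\gamma|\le\hat s$, we have on $\R^d_+$
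\[
(\cL-\delta)N\le C|\Pi x|-|\Pi x|^2+\hat s-\kappa\hat s^2\le\frac1{4\kappa}+C .
\]
For $\Phi$, note that $\nabla G\cdot(r\circ x)=0$ and that the second-order term of $\cL G$ is $\frac12\sigma_0^2\,x\cdot\nabla^2G\,x=O(1)$. By \eqref{e:key}, on $[0,U]^d$,
\begin{align*}
(\cL-\delta)\Phi&\le C|\Pi x|-\tfrac12|\Pi x|^2+\hat s-2\kappa\hat s^2-\kappa(\delta G+cG^2)+C\\
&\le\frac1{8\kappa}+C .
\end{align*}
Lemma \ref{l:ver} now gives
\begin{equation}\label{e:up}
V\le N+2v_0+C,\qquad V^U(0)\le v_0+C\quad\text{for }1\le U<H(P).
\end{equation}

\emph{A strategy when $H(P)<\infty$.} Take $\xi$ and $s$ from Proposition \ref{p:enc}(a). We will buy an ecosystem of fixed size $m_0$ and grow it to size $M_\infty=1/(4\kappa s)$. The constant $m_0$ is chosen below, independently of $\kappa$ and $s$, so $m_0<M_\infty$ for small $\kappa$. Let $M(\tau)$ and $\ell_0(\tau)$ solve
\[
M'=\ell_0M,\qquad\ell_0=\frac\lambda2\Big(1-\frac M{M_\infty}\Big),\qquad M(0)=m_0 .
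\]
Lemma \ref{l:real} applies and gives $x(\tau)$ and $h(\tau)$. Put $\cE(t)=\exp(\sigma_0W_1(t)-\sigma_0^2t/2)$ and define
\[
\dot\tau=\cE\,M(\tau),\quad\tau(0)=0,\qquad m=\cE\,M(\tau),\qquad X=m\,x(\tau).
\]
Then $dm=\ell_0m^2\,dt+\sigma_0m\,dW_1$, and $X$ solves \eqref{e:sde} with
\[
dY-dZ=\big(m^2h(\tau)+r\circ X\big)\,dt,\qquad t>0 .
\]
After the initial purchase of $X(0)$, only the species $u$ are harvested and only the species $\bar u$ are seeded. We have $|X|\le Cm$, and
\begin{equation}\label{e:mom}
\E\,m(t)\le M_\infty,\qquad\E\int_0^\infty e^{-\delta t}m^2\,dt\le\frac{M_\infty^2}{\delta-\sigma_0^2}.
\end{equation}
So the expected seeding cost is finite, and the stochastic integrals below are martingales. It\^o's formula for $e^{-\delta t}N(X)$, with \eqref{e:prod} and \eqref{e:r}, gives
\begin{equation}\label{e:J}
J\ge-Cm_0+\E\int_0^\infty e^{-\delta t}\big(sm-\kappa(2s^2-\gamma^2)m^2\big)\,dt,
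\end{equation}
where $\gamma=\gamma(\xi(\tau(t)))$.

\emph{The growth phase is short.} The ratio $\rho=M(\tau)/M_\infty$ satisfies $\dot\rho=\frac\lambda2M_\infty\cE\rho^2(1-\rho)$. Since $\rho^{-2}(1-\rho)^{-1}\le2\rho^{-2}+(1-\rho)^{-1}$, integration gives
\[
\frac\lambda2M_\infty\int_0^t\cE\le\frac{2M_\infty}{m_0}-\log(1-\rho(t)).
\]
As $M_\infty\ge m_0$, it follows that
\[
1-\rho(t)\le\min\Big\{1,\ \exp\Big(2-\frac{\lambda m_0}2\int_0^t\cE\Big)\Big\}.
\]
By dominated convergence we can fix $m_0$, depending only on $\lambda,\beta,\delta,\sigma_0$, such that
\begin{equation}\label{e:lin}
s\,\E\int_0^\infty e^{-\delta t}m\,dt\ge\Big(1-\frac\beta{16}\Big)\frac{sM_\infty}\delta=\Big(2-\frac\beta8\Big)v_0 .
\end{equation}

\emph{Averaging.} Let $\langle\gamma^2\rangle\ge\beta s^2$ be the mean of $\gamma^2$, and put $\Gamma(\tau)=\int_0^\tau(\gamma^2-\langle\gamma^2\rangle)$. Then $|\Gamma|\le2\pi s^2$. It\^o's formula for $e^{-\delta t}m$ shows that $\E\int_0^\infty e^{-\delta t}\ell_0m^2\,dt\le M_\infty$. It\^o's formula for $e^{-\delta t}m\,\Gamma(\tau)$ then gives
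\begin{align*}
\kappa\Big|\E\int_0^\infty e^{-\delta t}(\gamma^2-\langle\gamma^2\rangle)m^2\,dt\Big|
&=\kappa\Big|\E\int_0^\infty e^{-\delta t}\,\Gamma\,(\delta m-\ell_0m^2)\,dt\Big|\\
&\le4\pi\kappa s^2M_\infty=\pi s .
\end{align*}
By \eqref{e:mom} and $\sigma_0^2\le\beta\delta/4$,
\[
\kappa\big(2s^2-\langle\gamma^2\rangle\big)\,\E\int_0^\infty e^{-\delta t}m^2\,dt\le\frac{1-\beta/2}{1-\beta/4}\,v_0\le\Big(1-\frac\beta4\Big)v_0 .
\]
Combining these estimates with \eqref{e:J} and \eqref{e:lin}, we obtain
\begin{equation}\label{e:low}
V(0)\ge(1+\beta/8)\,v_0-C .
\end{equation}

Finally, put $\beta_0=\beta/32$ and $v=(1+\beta_0)v_0$. Choose $\kappa$ so small that the constants $C$ in \eqref{e:up} and \eqref{e:low} are at most $\beta_0v_0$. Then \eqref{e:up} gives (a) and (b), and \eqref{e:low} gives $V(0)\ge(1+3\beta_0)v_0\ge(1+\beta_0)v$, which is (c).
\end{proof}

\end{document}
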